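\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Almost Global Decentralized Formation Control\\ by Reciprocal Attraction and Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider $N$ agents in $\R^n$, $n\ge2$, that interact over a connected graph by reciprocal attraction and repulsion. Each interaction may depend only on time and on the actual and desired relative positions of the two agents. Chen found a law of this kind under which the squared distance to the target configuration never increases, but it can stall on a continuum of equilibria. We show that the same information suffices to stabilize the target itself, orientation included. Let $N\ge n+2$, and take any compact set of nondegenerate targets in which adjacent agents have distinct positions. Then one continuous time-periodic law makes each of these targets asymptotically stable, and almost every solution converges exponentially. Without periodicity or a rate, one smooth law with bounded gains gives almost global convergence for all connected graphs and all targets at once. Both laws use a common clock and are obtained by existence proofs. For continuous laws, the bound on $N$ and the dependence on time are necessary.
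\end{abstract}

\section{Introduction}

Attraction and repulsion between neighbors is a basic mechanism for organizing a multi-agent system. Given a connected undirected graph $\mathbb G=(V,E)$ with $V=\{1,\dots,N\}$, write $V_i$ for the set of neighbors of $i$. The agents $\vec a_1,\dots,\vec a_N\in\R^n$ obey
\begin{equation}\label{MODEL}
\frac{d}{dt}\vec a_i=\sum_{j\in V_i}u_{ij}\cdot(\vec a_i-\vec a_j),\qquad u_{ij}=u_{ji}\in\R .
\end{equation}
The centroid does not move. The task is to bring each $\vec a_i$ to a position $\vec b_i$, where the $\vec b_i$ have the same centroid. Thus both the shape and the orientation are prescribed.

Chen \cite{Chen} posed this problem with each $u_{ij}$ restricted to be a function of $\vec a_i-\vec a_j$, $\vec b_i-\vec b_j$ and $t$. His main theorem gives a law for which
\[
\Phi=\sum_{i=1}^N|\vec a_i-\vec b_i|^2
\]
decreases except at equilibria. He also showed that on a tree these equilibria form a product of $N-1$ spheres, so the target is not even locally attractive. He proposed adding noise as a remedy and supported it by simulations.

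Several lines of work come close to this problem. System \eqref{MODEL} is controllable by centralized inputs on an open dense set when $N\ge n+2$ \cite{CB}; see \cite{CBB} for directed graphs. Controllable driftless systems admit periodic stabilizing feedback \cite{Coron}, and non-Lipschitz feedback gives local exponential convergence \cite{MM,MPS}. In those results every input may use the whole state and the whole target. In \cite{Few}, a clique of agents reorients a rigid formation, to within a tolerance, by breaking reciprocity. If velocities are unconstrained, linear displacement feedback solves the problem \cite{OPA}, but that feedback is not of the form \eqref{MODEL}. Unconstrained velocities are also used in the distance-only shape control of \cite{SS}, and in the recent law of \cite{ZWG}, which achieves a planar shape almost globally on any connected graph by means of internal states and communication. We know of no earlier proof of convergence to the target, even locally, on general connected graphs under the restrictions of \cite{Chen}.

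In this paper we keep the model and the information pattern of \cite{Chen}, and change the law. We replace convergence to a set of equilibria by convergence to the target from almost every initial configuration, for $N\ge n+2$. The convergence is exponential for a prescribed compact set of nondegenerate targets with distinct adjacent positions. As in \cite{MGE,SS}, Lie brackets supply motions that no agent can compute. Two further difficulties arise here. An edge whose own error is zero will apply no input, so it must be set in motion by its neighbors. Also, exponential convergence requires motions much larger than the error, on whose size the edges have no means to agree.

Section II states the results and their limits. Section III identifies vector fields that the edges can generate together. Section IV builds a contraction near the target, and Section V proves the two main theorems.

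\section{Decentralized Stabilization of\\ the Target Configuration}

In this section we fix the information pattern, state the main theorems, and record what no continuous law can do. Throughout, $n\ge2$.

\subsection{What the agents know}

Let $P$ be the Euclidean space of configurations $p=(\vec a_1,\dots,\vec a_N)$ with $\sum_i\vec a_i=0$. Let $q=(\vec b_1,\dots,\vec b_N)\in P$ be the target, and put $y=p-q$, so that $\Phi=|y|^2$. For a pair $e=(i,j)$ with $i<j$, set
\begin{gather*}
z_e=\vec a_i-\vec a_j,\qquad z_e^*=\vec b_i-\vec b_j,\\
y_e=z_e-z_e^*,\qquad h_e=\langle y_e,z_e\rangle .
\end{gather*}
Let $X_e$ be the linear vector field that gives agent $i$ velocity $z_e$, agent $j$ velocity $-z_e$, and the others velocity zero. Then \eqref{MODEL} reads $\dot p=\sum_{e\in E}u_eX_e(p)$, and
\begin{equation}\label{DPHI}
\langle X_e(p),y\rangle=h_e,\qquad \dot\Phi=2\sum_{e\in E}u_eh_e .
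\end{equation}
A {\bf decentralized law} is a family of functions $u_e(t,z_e,z_e^*)$. The law of \cite{Chen} is $u_e=-h_e/|z_e|^2$. All laws constructed below vanish when $z_e=z_e^*$, so $q$ is an equilibrium.

A configuration is {\bf nondegenerate} if its agents span $\R^n$. For nondegenerate $q$, let $P_q$ be the connected component of $q$ in the set of nondegenerate configurations. This set has full measure if $N\ge n+1$. It has two components if $N=n+1$, and it is connected if $N\ge n+2$ \cite[Corollary~8]{CBB}. We write $B(q,r)$ for an open ball in $P$, and $B_R=B(0,R)$.

\subsection{The main theorems}

\begin{theorem}\label{MAIN}
Let $\mathbb G$ be connected, with $N\ge n+1$, and fix a spanning tree. Let $Q\subset P$ be a compact set of nondegenerate targets with $z_e^*\ne0$ on every edge of the tree. There are a continuous decentralized law of period one in $t$, and constants $C,\gamma,\delta>0$, such that the following hold for every $q\in Q$ and every initial time $t_0$.
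\begin{enumerate}
\item Solutions exist and are unique for $t\ge t_0$.
\item If $|p(k)-q|\le\delta$ at an integer time $k$, then
\[
\Phi(p(k+1))\le\tfrac1{10}\Phi(p(k)).
\]
\item If $|p(t_0)-q|\le\delta$, then for all $t\ge t_0$,
\[
\Phi(p(t))\le C\,\Phi(p(t_0))^{\gamma}e^{-\gamma(t-t_0)}.
\]
\item The solution converges exponentially to $q$ for all $p(t_0)$ in an open subset of $P_q$ of full measure in $P_q$. If $N\ge n+2$, this subset has full measure in $P$.
\end{enumerate}
\end{theorem}
\vspace{5pt}

The law of Theorem \ref{MAIN} is designed from the tree and the set $Q$, without knowing which $q\in Q$ will be assigned. The next law needs neither.
\vspace{5pt}

\begin{theorem}\label{UNIV}
Let $N\ge n+2$. There are smooth functions $u_e(t,z_e,z_e^*)$, $t\ge0$, with $|u_e|\le1$, one for each pair of agents, with the following property. For every connected graph on $V$ and every $q\in P$, the solution of \eqref{MODEL} converges to $q$ for almost every $p(0)\in P$. Moreover, $\sup_{t\ge0}|p(t)-q|\to0$ as $p(0)\to q$.
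\end{theorem}
\vspace{5pt}

\noindent{\it Remark I}. The laws use a common clock, as the information pattern of \cite{Chen} allows, but no noise, memory or messages. We do not estimate the number of oscillations they require, and we do not address collisions.

\subsection{What cannot be achieved}

\begin{prop}\label{LIMITS}
Consider continuous feedback in \eqref{MODEL}.
\begin{enumerate}
\item A solution that converges to a nondegenerate $q$ starts in $P_q$. If $N\le n$ and $q\ne0$, the solutions converging to $q$ start in a null set.
\item No time-invariant feedback, even a centralized one, makes a target $q\neq0$ asymptotically stable.
\item Let $\mathbb G$ be a tree, with all $z_e^*\ne0$. If $\Phi$ is nonincreasing along all solutions under a decentralized law, then every point of the product of spheres $\{p: h_e=0\text{ for all }e\in E\}$ is an equilibrium.
\end{enumerate}
\end{prop}
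\vspace{5pt}

\begin{proof}
1) As an $n\times N$ matrix, a solution satisfies $\dot p=pU(t)$ with $U$ continuous. Hence $p(t)=p(t_0)M(t)$ with $M(t)$ invertible, and the span of the agents is constant. This gives the first claim. If $N\le n$, the span has dimension less than $n$, and it contains a given nonzero vector only for a null set of configurations.

2) Take a skew-symmetric $n\times n$ matrix $A$ with $Aq\ne0$. We have $\langle X_e(p),Ap\rangle=\langle z_e,Az_e\rangle=0$, while $\langle Aq,Ap\rangle>0$ near $q$. So near $q$ the closed-loop field is never a nonzero multiple of $Aq$. This violates Brockett's condition: a continuous vector field maps every neighborhood of an asymptotically stable equilibrium onto a neighborhood of zero \cite[Section~11.1]{CoronBook}.

3) On a tree the $z_e$ are independent coordinates. Setting $z_{e'}=z_{e'}^*$ for $e'\ne e$ in \eqref{DPHI} gives $u_eh_e\le0$ for all $(t,z_e)$. Since $h_e=|z_e-z_e^*/2|^2-|z_e^*|^2/4$ changes sign across its zero set, $u_e$ vanishes there.
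\end{proof}
\vspace{5pt}

\noindent{\it Remark II}. Thus the basin in Theorem \ref{MAIN} is the largest possible up to a null set, and the bound $N\ge n+2$ in Theorem \ref{UNIV} is sharp. Part 3 explains why we ask $\Phi$ to decrease over periods rather than at every instant.

\section{Vector Fields Generated by the Edges}

In this section we fix a tree on $V$ with $N\ge n+1$, and number its edges $1,\dots,m$, where $m=N-1$. We show that its edges can jointly imitate a large class of centralized vector fields. Vector fields act on $p$, with $q$ as a parameter.

\subsection{Edge coordinates}

The matrix $Z=(z_1,\dots,z_m)\in\R^{n\times m}$ is a linear coordinate system on $P$. We have $X_kz_l=c_{kl}z_k$, where $\mathsf C=(c_{kl})$ is the Gram matrix of the incidence vectors of the edges. It is invertible and $c_{kk}=2$. For $k\ne l$, we have $c_{kl}=\pm1$ if the edges are adjacent, and $c_{kl}=0$ otherwise. With $I_{kl}$ the matrix units and $J_{kl}=I_{kl}\mathsf C$, the field $X_k$ is $ZJ_{kk}$. In particular, $\dv X_k=2n$.

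As in Proposition \ref{LIMITS}, every field of the form $ZW$, with $W$ a continuous $m\times m$ matrix function, preserves rank. Put $\Delta=\det(ZZ^\top)$. For any vector field $Y$, written as an $n\times m$ matrix,
\begin{equation}\label{ADJ}
\Delta\, Y=Z\cdot Z^\top\operatorname{adj}(ZZ^\top)\,Y .
\end{equation}
So every smooth field supported among the nondegenerate configurations has the form $ZW$ with $W$ smooth.

The next fact is of the kind underlying the controllability results in \cite{CB,CBB}. We include its short proof.
\vspace{5pt}

\begin{lem}\label{GL}
The matrices $J_{kk}$ generate the Lie algebra of all $m\times m$ matrices.
\end{lem}
\vspace{5pt}

\begin{proof}
We have $J_{kl}J_{k'l'}=c_{lk'}J_{kl'}$. For adjacent $k,l$,
\begin{align*}
[J_{kk},J_{ll}]&=c_{kl}(J_{kl}-J_{lk}),\\
[J_{kk},J_{kl}-J_{lk}]&=2(J_{kl}+J_{lk})-2c_{kl}J_{kk},
\end{align*}
which yields $J_{kl}$. If $j\ne k$ is adjacent to $l$ but not to $k$, then $[J_{kl},J_{jj}]=c_{lj}J_{kj}$. Induction on the distance between edges yields all $J_{kj}$, and these form a basis.
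\end{proof}

\subsection{The Lie algebra of elementary fields}

An {\bf elementary field} of edge $k$ is a field $f(z_k,z_k^*)X_k$, where $f$ is smooth and vanishes, with its first derivatives, on $z_k=z_k^*$. Let $\mathfrak g$ be the real Lie algebra generated by the elementary fields with polynomial $f$. Let $\mathfrak g'\subset\mathfrak g$ be the span of those iterated brackets of generators in which every edge of the tree occurs. Then $[\mathfrak g,\mathfrak g']\subset\mathfrak g'$.

Let $\mathcal A$ be the ring of real polynomials in $(p,q)$, and $\mathcal A_k$ the subring of polynomials in $(z_k,z_k^*)$. Let $\mathcal L$ be the set of fields $ZW$ with $W\in\mathcal A^{m\times m}$. It is an $\mathcal A$-module and a Lie algebra containing $\mathfrak g$. Finally, let $\mathcal N\subset\mathcal A$ be the ideal generated by all products $y_k^iz_k^j$, where superscripts denote coordinates in $\R^n$. It contains each $h_k$, and also
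\[
\nu=\sum_{k=1}^m|y_k|^2|z_k|^2 .
\]
For fixed $q$, the zeros of $\nu$ are the finitely many configurations $q_J$, $J\subset\{1,\dots,m\}$, given by $z_k=0$ for $k\in J$ and $z_k=z_k^*$ otherwise. Note that $q_\emptyset=q$. Every field in $\mathfrak g$ vanishes at these points. We show that a sufficiently high order of vanishing there is enough.
\vspace{5pt}

\begin{prop}\label{ALG}
There is an integer $K\ge1$ such that $\mathcal N^K\mathcal L\subset\mathfrak g'$.
\end{prop}
\vspace{5pt}

The strategy of finding a module inside a Lie algebra of vector fields and enlarging it by invariance comes from work on Lie algebras of derivations and on the density property \cite{Jordan,KK}. The invariance of minimal primes used in Step 3 is classical \cite{Seid}.
\vspace{5pt}

\begin{proof}
{\it Step 1: passing information along the tree.} For vector fields $X,Y$ and functions $f,g$, let $\mathcal B(f,g)=[fX,[gX,Y]]$. Expanding gives
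\begin{align*}
\mathcal B(f,g)={}&fg[X,[X,Y]]+f(Xg)[X,Y]\\
&+\big((Xf)(Yg)-f\,XYg-g\,[X,Y]f\big)X .
\end{align*}
Hence, for any function $a$,
\begin{multline}\label{ID}
\mathcal B(a^2f,g)-2\mathcal B(af,ag)+\mathcal B(f,a^2g)\\=-4fg\,(Xa)(Ya)\,X .
\end{multline}
Indeed, the terms with at most one derivative of $f,g$ cancel, and each of the other two contributes half of the right side.

Fix a linear functional $\lambda$ on $\R^n$. Put $\alpha_k=\lambda(z_k)$, $\eta_k=\lambda(y_k)$ and $\Omega_\lambda=\prod_k\alpha_k\eta_k$. Let $k,l$ be adjacent, $Y=\sigma X_l\in\mathfrak g$, and $\varphi\in\mathcal A_k$. Apply \eqref{ID} with $X=X_k$, $a=\alpha_k$, $f=\varphi\eta_k^2$ and $g=\eta_k^2$. It shows that
\[
\varphi\,\eta_k^4\,\alpha_k\alpha_l\,\sigma X_k
\]
is a linear combination of double brackets of $Y$ with polynomial elementary fields of edge $k$.

Take a sequence of edges $k_0,\dots,k_r=k$ that visits every edge, with consecutive edges adjacent. Start from $\varphi_0\eta_{k_0}^2X_{k_0}$ and repeat this operation. For arbitrary $\varphi_j\in\mathcal A_{k_j}$, we obtain $\omega\varphi_0\cdots\varphi_rX_k\in\mathfrak g'$, where $\omega$ is a fixed divisor of a power of $\Omega_\lambda$. The products $\varphi_0\cdots\varphi_r$ span $\mathcal A$. Thus $\Omega_\lambda^s\mathcal AX_k\subset\mathfrak g'$ for some $s$.

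{\it Step 2: obtaining all directions.} Consider the constant matrices $W$ such that $\Omega_\lambda^s\mathcal A\,ZW\subset\mathfrak g'$ for some $s$. They form a Lie algebra, by the identity
\[
\sigma^2f[Y,Y']=[\sigma Y,\sigma fY']-\sigma Y(\sigma f)\,Y'+\sigma f(Y'\sigma)\,Y
\]
with $\sigma=\Omega_\lambda^s$. By Step 1 and Lemma \ref{GL}, they include all matrices. Hence the ideal
\[
\mathcal I=\{\sigma\in\mathcal A:\sigma\mathcal L\subset\mathfrak g'\}
\]
contains a power of $\Omega_\lambda$ for each $\lambda$.

{\it Step 3: removing unnecessary zeros.} For $Y\in\mathfrak g$, $Y'\in\mathcal L$ and $\sigma\in\mathcal I$,
\[
(Y\sigma)Y'=[Y,\sigma Y']-\sigma[Y,Y']\in\mathfrak g'.
\]
So $Y\mathcal I\subset\mathcal I$. Let $\mathfrak p$ be a prime ideal minimal over $\mathcal I$. The kernel of the ring homomorphism
\[
\mathcal A\to(\mathcal A/\mathfrak p)[[t]],\qquad \sigma\mapsto\sum_{j\ge0}\frac{t^j}{j!}Y^j\sigma,
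\]
is a prime between $\mathcal I$ and $\mathfrak p$. It therefore equals $\mathfrak p$, and so $Y\mathfrak p\subset\mathfrak p$.

Call edge $k$ marked if $\mathfrak p$ contains all coordinates of $z_k$, or all coordinates of $y_k$. Since $\Omega_\lambda\in\mathfrak p$ for every $\lambda$, the finitely many subspaces $\{\lambda:\lambda(z_k)\in\mathfrak p\}$ and $\{\lambda:\lambda(y_k)\in\mathfrak p\}$ cover the dual of $\R^n$. One of them is the whole space, so some edge $k$ is marked. Let $l$ be adjacent to $k$. Applying $(y_l^i)^2X_l$ to $z_k^j$ or $y_k^j$ gives $(y_l^i)^2z_l^j\in\mathfrak p$ for all $i,j$. As $\mathfrak p$ is prime, $l$ is marked.

Hence all edges are marked, and $\mathcal N\subset\mathfrak p$. It follows that $\mathcal N$ lies in the radical of $\mathcal I$. Being finitely generated, it has a power in $\mathcal I$.
\end{proof}

\subsection{From brackets to compositions of flows}

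A {\bf word} is a finite composition of time-one maps of elementary fields with compactly supported coefficients $f$. It is executed by following these fields one after another. We write $\phi_t$ for the flow of a field $F$.
\vspace{5pt}

\begin{lem}\label{APPROX}
Let $F=F_0+\nu^KZW$, where $F_0$ is a finite sum of elementary fields and $W(p,q)$ is smooth. Suppose $\phi_t$ is defined for $0\le t\le\tau$ on a compact set $\mathcal K\subset P\times P$. For each $\epsilon>0$ there is a word $G$ such that, on $\mathcal K$:
\begin{enumerate}
\item $G$ and $D_pG$ are within $\epsilon$ of $\phi_\tau$ and $D_p\phi_\tau$;
\item the execution of $G$ from $p$ stays within $\epsilon$ of the arc $\{\phi_t(p):0\le t\le\tau\}$;
\item if $F_0=0$ and the factors belonging to any nonempty set of tree edges are deleted, the execution stays within $\epsilon$ of $p$.
\end{enumerate}
\end{lem}
\vspace{5pt}

\begin{proof}
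Take a compact neighborhood of the set swept out by $\mathcal K$. Approximating $W$ in $C^2$ there, we may assume that it is polynomial. By Proposition \ref{ALG}, $F$ is then a finite sum of iterated brackets of elementary fields. If $F_0=0$, each bracket involves every edge. Multiply the coefficients by cutoffs in $(z_k,z_k^*)$ that equal one on the neighborhood. The elementary fields are now bounded, together with all their derivatives.

For a bracket $Y$ of length $r$, the corresponding nested group commutator of time-$s$ flows is smooth in $(s,p,q)$ and equals $\mathrm{id}+s^rY+O(s^{r+1})$ \cite{MauMi}. Take $s=\theta^{1/r}$ and compose over the brackets. This gives a word $G_\theta=\mathrm{id}+\theta F+o(\theta)$ in $C^1$, whose execution moves points by $o(1)$ as $\theta\to0$. It is a consistent one-step scheme for $F$ and its variational equation. By the discrete Gronwall inequality, $G=(G_{\tau/j})^j$ satisfies 1) and 2) for large $j$.

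Deleting edges replaces their elementary fields by zero. If $F_0=0$, all the brackets then vanish, and the same argument applied to the zero field gives 3).
\end{proof}
\vspace{5pt}

\begin{lem}\label{JET}
Let $F\in\mathfrak g$, let $L\ge2$, and let $Q\subset P$ be compact. There is a word $S$ with $S(p)=\phi_1(p)+O(|p-q|^L)$ as $p\to q$, uniformly in $q\in Q$.
\end{lem}
\vspace{5pt}

\begin{proof}
Write $F$ as a Lie polynomial in elementary fields $Y_1,\dots,Y_s$. The simply connected free nilpotent Lie group of step $L$ on $s$ generators is generated by their one-parameter subgroups. In it, the exponential of our Lie polynomial is thus a finite product of exponentials of multiples of generators.

For each $q$, a bracket of length $r$ in the $Y_j$ vanishes at $p=q$ to order at least $r+1$. So their $L$-jets at $q$ generate a nilpotent Lie algebra of step at most $L$. The product identity therefore passes to $L$-jets of flows at $q$, with coefficients independent of $q$. Cutting off the $Y_j$ far from $\{(q,q):q\in Q\}$ does not change these jets. Taylor's theorem gives the estimate.
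\end{proof}

\section{Contraction Near the Target}

In this section we work under the hypotheses of Theorem \ref{MAIN}. A word has derivative $I$ at $q$, so it cannot contract errors by a fixed factor. As in \cite{MM,MPS}, we use fractional powers of the error. Here a single edge takes a root of its own error and stores it in its length. A word then converts that length into a displacement, after which the length is restored.

\subsection{Moves and programs}

Fix an odd integer $d\ge\max(K,3)$. Let $\Pi_l$ be the orthogonal projection of $\R^n$ onto $(z_l^*)^\perp$. Let $\zeta(z,z^*)$ be smooth, with compact support in $\{z\ne0,\ z^*\ne0\}$, and equal to one near all points $(z_l^*,z_l^*)$ with $q\in Q$. A {\bf move} is the time-one map of one of the following fields:
\begin{itemize}
\item[a)] an elementary field with compactly supported coefficient;
\item[b)] $-s\sum_kh_kX_k$, with $s>0$;
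\item[c)] $\pm\rho\,\zeta(z_l,z_l^*)X_l$, where $\rho=(\langle w,z_l\rangle/|z_l|)^{1/d}$ and $w$ is a fixed column of $\Pi_l$.
\end{itemize}
Type b) is the law of \cite{Chen} with its denominators removed.

A {\bf program} is a finite composition of moves. It defines a continuous decentralized law of period one, as follows. Divide $[0,1]$ into one slot per move. In each slot, use the coefficients of the corresponding field, multiplied by a smooth nonnegative function of $t$ supported inside the slot and of integral one. Set $u_e=0$ off the tree, and extend periodically.
\vspace{5pt}

\begin{lem}\label{MOVES}
Each field above has unique solutions for all positive times. Its time-$t$ maps $T$, $0\le t\le1$, are continuous in $(p,q)$, injective in $p$, and map $P_q$ into itself. For every compact $\mathcal K\subset P$ there are $c,C>0$ such that
\[
|T(p)-q|\le C|p-q|^{1/d},\qquad \vol T(\Lambda)\ge c\vol\Lambda
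\]
for all such $t$, all $q\in Q$, all $p\in\mathcal K$, and all compact $\Lambda\subset\mathcal K$.
\end{lem}
\vspace{5pt}

\begin{proof}
Fields of types a) and b) are smooth and vanish at $q$. The first is bounded, and the second does not increase $\Phi$. This gives the claims for these types.

For type c), $\dot z_l$ is a bounded multiple of $z_l$. So $z_l$ stays at zero, where the field vanishes, or on its ray, where $\rho$ is constant. In the second case the solution is the flow of the smooth field $\zeta X_l$ for time $\pm\rho t$. Thus $T$ is a homeomorphism, inverted by changing the sign. The first estimate follows from $\langle w,z_l\rangle=\langle w,y_l\rangle$. If $w=0$, then $T$ is the identity. Otherwise, the field is smooth off the invariant hyperplane $\langle w,z_l\rangle=0$. Its divergence there is $\pm\rho\dv(\zeta X_l)$, which is bounded. This gives the second estimate.
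\end{proof}

\subsection{Shears}

\begin{lem}\label{SHEAR}
Let $w$ be a column of $\Pi_l$. Let $\xi(q)\in P$ be polynomial in $q$, with $l$-th edge vector zero. There is a program with the expansion
\[
p\mapsto p+\kappa(q)\langle w,y_l\rangle\,\xi(q)+O(|y|^{1+1/d}),
\]
uniformly in $q\in Q$, where $\kappa(q)=2^d|z_l^*|^{2d-1}\Delta(q)>0$.
\end{lem}
\vspace{5pt}

\begin{proof}
By \eqref{ADJ} and Proposition \ref{ALG}, the field $F=h_l^d\,\Delta(p)\,\xi(q)$ belongs to $\mathfrak g$. Its flow preserves $z_l$, and hence $h_l$. Let $S$ be given by Lemma \ref{JET} with $L=2d^2$, and let $A$ be the move of type c) with the positive sign. We show that $A^{-1}SA$ has the expansion.

Let $\epsilon=|y|$ be small. Then
\[
\rho^d=\langle w,y_l\rangle/|z_l^*|+O(\epsilon^2),\qquad \rho=O(\epsilon^{1/d}).
\]
Near $q$ we have $\zeta=1$. Viewing $X_l$ as a linear operator, we get $p':=A(p)=e^{\rho X_l}p$. The $l$-th edge vector of $p'$ is $e^{2\rho}z_l$, and $|p'-q|=O(\epsilon^{1/d})$. Hence
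\[
h_l(p')=2\rho|z_l^*|^2+O(\epsilon^{2/d}).
\]
Raising this to the power $d$ and integrating $F$, we obtain
\[
\phi_1(p')=p'+\kappa\langle w,y_l\rangle\xi+O(\epsilon^{1+1/d}).
\]
Next, $p'':=S(p')=\phi_1(p')+O(\epsilon^{2d})$. So the $l$-th edge vectors of $p''$ and $p'$ differ by $O(\epsilon^{2d})$. The odd root is H\"older continuous with exponent $1/d$, and thus $\rho(p'')=\rho+O(\epsilon^2)$. Therefore
\[
A^{-1}(p'')=e^{-\rho X_l}p''+O(\epsilon^2).
\]
The expansion follows, because $e^{-\rho X_l}p'=p$ and $e^{-\rho X_l}=I+O(\epsilon^{1/d})$.
\end{proof}

\subsection{A contracting program}

The linear parts of these shears preserve volume, while those of moves of type b) contract only some directions. We use the first to spread the contraction of the second, in the spirit of vibrational control \cite{Meerkov}.
\vspace{5pt}

\begin{prop}\label{LOCAL}
There are a program $\Psi$ and $\delta_0,R_0>0$ such that, for all $q\in Q$, we have $\Psi(P)\subset B_{R_0}$ and
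\[
|\Psi(p)-q|\le\tfrac1{10}|p-q|\quad\text{if }|p-q|\le\delta_0 .
\]
\end{prop}
\vspace{5pt}

\begin{proof}
{\it Step 1: available linear parts.} In edge coordinates, an operator on $P$ is an $m\times m$ array of $n\times n$ blocks. Write $[M]_{kl}$ for the operator whose only nonzero block is $M$, in position $(k,l)$. Put $\Pi=\sum_k[\Pi_k]_{kk}$.

We work in the Banach algebra of continuous operator-valued functions on $Q$. Let $\mathcal G$ be the set of finite products of linear parts of the programs in Lemma \ref{SHEAR}. It is a group, since replacing $\xi$ by $-\xi$ inverts the linear part. Each element is the linear part of a program, with remainder $o(|y|)$ uniformly on $Q$. By the Lie--Trotter product and commutator formulas,
\[
\mathfrak h=\{U:e^{tU}\in\overline{\mathcal G}\text{ for all }t\in\R\}
\]
is a real Lie algebra. We claim that it contains every continuous $U$ with $U\Pi=U$ and $\tr U=0$.

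Let $k\ne l$, let $v:Q\to\R^n$ be continuous, and let $w$ be a column of $\Pi_l$. The operator $[vw^\top]_{kl}$ has square zero. It lies in $\mathfrak h$ by Lemma \ref{SHEAR} and polynomial approximation of $v/\kappa$. Summing, we get $[M\Pi_l]_{kl}\in\mathfrak h$ for every continuous $M$.

Let $\vec e_i$ be the standard basis of $\R^n$. Take the commutator of $[v\vec e_i^{\,\top}\Pi_l]_{kl}$ and $[\vec e_i\vec e_j^{\,\top}\Pi_k]_{lk}$, and sum over $i$. The result is
\begin{equation}\label{DIAG}
(n-1)[M\Pi_k]_{kk}-\tr(M\Pi_k)\,[\Pi_l]_{ll}\in\mathfrak h
\end{equation}
with $M=v\vec e_j^{\,\top}$. By linearity, \eqref{DIAG} holds for every continuous $M$.

Given $U$ as in the claim, subtract its off-diagonal blocks. Then remove its diagonal blocks $k\ne1$, using \eqref{DIAG} with $l=1$. What remains is a single traceless block $[M\Pi_1]_{11}$, which lies in $\mathfrak h$ by \eqref{DIAG} with $(k,l)=(1,2)$. This proves the claim.

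{\it Step 2: contraction.} By \eqref{DPHI}, the linear part of a move of type b) is $e^{-sH}$, where
\[
Hy=\sum_k\langle X_k(q),y\rangle X_k(q).
\]
The operator $H$ is symmetric and positive semidefinite on $P$, and its kernel is $\{y:\Pi y=y\}$. Let $\Pi^\dagger$ be the adjoint of $\Pi$ for the inner product of $P$. Then
\[
\sigma:=\tr(H\Pi^\dagger\Pi)=\sum_k|\Pi X_k(q)|^2>0 .
\]
Indeed, $\sigma=0$ would give $\Pi_lz_k^*=0$ for all adjacent $k,l$. All the nonzero vectors $z_k^*$ would then be parallel, and $q$ would be degenerate. Define
\[
U=-\Pi+\frac{m(n-1)}{\sigma}H\Pi^\dagger\Pi .
\]
It is traceless and $U\Pi=U$, so $U\in\mathfrak h$. For $y\in\ker H$, we have $\langle y,Uy\rangle=-|y|^2$. Hence $\langle y,Hy\rangle$ is bounded away from zero on the compact set of $(q,y)$ with $|y|=1$ and $\langle y,Uy\rangle\ge-1/2$. For a large $s$, therefore,
\[
\langle y,(U-sH)y\rangle\le-\tfrac12|y|^2\quad\text{for all }q\in Q,\ y\in P.
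\]
It follows that $\|e^{6(U-sH)}\|\le e^{-3}<1/20$. By the product formula, this exponential is a uniform limit of products of elements of $\mathcal G$ and operators $e^{-s'H}$ with $s'>0$. So some program has a linear part of norm less than $1/20$ on $Q$. It satisfies the required inequality for small $\delta_0$.

{\it Step 3: boundedness.} Append the move of type b) with $s=1$. Along it, $\dot\Phi=-2\sum_kh_k^2\le0$, so the inequality persists. Moreover, $\sum_kh_k\ge c\Phi-C\sqrt\Phi$ for some constants $c,C>0$. Thus $\dot\Phi\le-c'\Phi^2$ whenever $\Phi\ge\Phi_0$, with $c',\Phi_0>0$ uniform on $Q$. At the end of the move, $\Phi\le\max(\Phi_0,1/c')$ regardless of its initial value.
\end{proof}

\section{Convergence from Almost Every Configuration}

In this section we bring almost every configuration into the region where $\Psi$ contracts. Following the idea of Rantzer's dual Lyapunov criterion \cite{Rantzer}, we expand volume everywhere else in a bounded invariant region. This property survives the approximation in Lemma \ref{APPROX}.

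\subsection{A vector field that expands volume}

Let $2\beta$ be the minimum of $|z_k^*|$ over all $k$ and all $q\in Q$. Choose $R\ge R_0$ so that $B_R$ contains every $q_J$ for $q\in Q$. Then choose $0<\delta\le\delta_0/3$ so that, for all $q\in Q$,
\[
\overline B(q,2\delta)\subset P_q\cap B_R\cap\{p:|z_k|>\beta\text{ for all }k\}.
\]
Let $\chi(z,z^*)$ be smooth, compactly supported in $\{|z|<\beta<|z^*|\}$, and equal to one near all points $(0,z_k^*)$ with $q\in Q$. Then
\[
F_0=\sum_k\chi(z_k,z_k^*)X_k
\]
is a sum of elementary fields. It vanishes on $\overline B(q,2\delta)$, and its divergence at $q_J$ is $2n|J|$. Set
\[
\mathcal D_q=(\overline{P_q}\cap\overline B_R)\setminus B(q,\delta).
\]

\begin{lem}\label{EXPAND}
There is a smooth $W(p,q)$ such that, for every $q\in Q$, the field $F=F_0+\nu^KZW$ satisfies:
\begin{enumerate}
\item $F=0$ on $\overline B(q,\delta/2)$;
\item $F$ points strictly into $B_R$ and into $B(q,\delta)$ on their boundaries;
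\item $\dv F>0$ on $\mathcal D_q$.
\end{enumerate}
\end{lem}
\vspace{5pt}

\begin{proof}
First fix $q$, and let $\mathcal S=\{q_J:J\ne\emptyset\}$. All fields below are of the form $Z$ times a smooth matrix.

{\it Step 1: the outer sphere and $\mathcal S$.} Using cutoffs, choose $Y_1$ equal to $F_0$ near $\mathcal S$ and to $-|p|^{-nm-1}p$ near $\partial B_R$. The latter field points inward and has divergence $|p|^{-nm-1}$. So $\dv Y_1$ has a positive lower bound on a neighborhood $\mathcal O$ of $\mathcal S\cup\partial B_R$.

{\it Step 2: degenerate configurations.} For $\mu>0$, let $M=(\mu I+ZZ^\top)^{-1}$. The field $MZ=Z(\mu I+Z^\top Z)^{-1}$ has size $O(\mu^{-1/2})$. Its derivative in the direction $Z'$ is
\[
MZ'-M(Z'Z^\top+ZZ'^\top)MZ .
\]
Taking the trace of this map and using $MZZ^\top=I-\mu M$, we get
\begin{align*}
\dv(MZ)&=m\tr M-\tr M\,\tr(MZZ^\top)-\tr(M^2ZZ^\top)\\
&=(m-n-1+\mu\tr M)\tr M+\mu\tr M^2 .
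\end{align*}
At a degenerate configuration, $M$ has the eigenvalue $1/\mu$. Since $m\ge n$, the divergence there is at least $1/\mu$.

Take a smooth $\psi\ge0$, compactly supported in $B_R\setminus\mathcal S$ and equal to one on $\overline B_R\setminus\mathcal O$. Put $Y_2=Y_1+\mu^{3/4}\psi MZ$. At the degenerate points of $\overline B_R$,
\[
\dv Y_2\ge\dv Y_1+\psi\mu^{-1/4}-O(\mu^{1/4}).
\]
Fix $\mu$ so small that this is positive at all of them.

{\it Step 3: the remaining points.} The set of points of $\overline{P_q}\cap\overline B_R$ where $\dv Y_2\le0$ is now a compact subset of
\[
\mathcal U=(P_q\cap B_R)\setminus\mathcal S .
\]
This open set is connected, since $P_q$ is a connected open cone, $\mathcal S$ is finite, and $\dim P\ge2$. Choose $g_+\in C_c^\infty(\mathcal U)$ with $\dv Y_2+g_+>0$ on $\overline{P_q}\cap\overline B_R$. Choose $g_-\in C_c^\infty(B(q,\delta))$ with the same integral.

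On a connected open set, a compactly supported smooth function of integral zero is the divergence of a compactly supported smooth field \cite{Moser}. Add such a field for $g_+-g_-$ to $Y_2$, and call the sum $Y_3$. It has the required form by \eqref{ADJ}, and $\dv Y_3>0$ on $\mathcal D_q$.

{\it Step 4: the inner sphere.} Multiply $Y_3$ by a cutoff that vanishes near $\overline B(q,\delta/2)$ and equals one outside $B(q,3\delta/4)$. Then add $-\eta(|y|)|y|^{-nm}y$, where $\eta\ge0$ is smooth, compactly supported in $(\delta/2,2\delta)$, and nonincreasing on $[\delta,\infty)$. The added field has divergence $-\eta'(|y|)|y|^{1-nm}\ge0$ on $\mathcal D_q$. If $\eta(\delta)$ is large, the resulting field $Y_4$ satisfies 1)--3).

{\it Step 5: dependence on the target.} We can write $Y_4=F_0(\cdot,q)+ZW_q(p)$, with $W_q$ smooth and zero near $\mathcal S\cup\overline B(q,\delta/2)$. For all $q'$ in a neighborhood of $q$, the matrix $W_q$ still vanishes near the zeros of $\nu(\cdot,q')$. If the neighborhood is small and $q'\in Q$, the field $F_0(\cdot,q')+ZW_q$ satisfies 1)--3) for $q'$.

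These conditions are convex in the field. Cover $Q$ by finitely many such neighborhoods, and combine the matrices by a smooth partition of unity in the target variable. The combined matrix vanishes near $\{\nu=0\}\subset P\times P$, so it is $\nu^K$ times a smooth matrix.
\end{proof}

\subsection{The periodic law}

We now prove Theorem \ref{MAIN}.
\vspace{5pt}

\begin{proof}
{\it Choice of the law.} By Lemma \ref{MOVES}, there is $c>0$ with $\vol\Psi(\Lambda)\ge c\vol\Lambda$ for all compact $\Lambda\subset\overline B_{R+1}$ and all $q\in Q$. Let $F$ be the field of Lemma \ref{EXPAND}. Its forward flow preserves $\overline B_R$, $\overline B(q,\delta)$ and $\overline{P_q}$. By compactness, $\dv F\ge c_0>0$ on $\mathcal D_q$ for all $q\in Q$. Choose $\tau>0$ with $e^{c_0\tau}\ge3/c$.

A flow line starting in $\overline{P_q}\cap\overline B_R$ either lies in $\overline B(q,\delta)$ at time $\tau$, or stays in $\mathcal D_q$ until then. In the second case, Liouville's formula gives $\det D\phi_\tau\ge3/c$. By Lemma \ref{APPROX} on $\overline B_R\times Q$, there is thus a word $G$ such that, for all $q\in Q$:
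\begin{itemize}
\item[i)] $G(\overline B_R)\subset B_{R+1}$;
\item[ii)] at each $p\in\overline{P_q}\cap\overline B_R$, either $|G(p)-q|\le2\delta$ or $\det DG(p)\ge2/c$;
\item[iii)] $|G(p)-q|\le3|p-q|$ on $\overline B(q,\delta)$.
\end{itemize}
For iii), note that $\phi_\tau$ is the identity on $\overline B(q,\delta/2)$. We may therefore assume $\|DG\|\le3$ there, and we have $G(q)=q$. On the rest of $\overline B(q,\delta)$ we may assume $|G(p)-q|\le3\delta/2$.

We use the periodic law of the program $\Theta=\Psi\circ G$. Part 1 follows from Lemma \ref{MOVES}.

{\it Behavior near the target.} By iii) and Proposition \ref{LOCAL},
\begin{equation}\label{CONTR}
|\Theta(p)-q|\le\tfrac3{10}|p-q|\quad\text{on }\overline B(q,\delta).
\end{equation}
This gives part 2. Over a time interval of length at most one, the solution map is a composition of a bounded number of maps from Lemma \ref{MOVES}. So there are $C_1$ and $\gamma_1\in(0,1]$ such that
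\[
|p(t)-q|\le C_1|p(s)-q|^{\gamma_1}
\]
whenever $0\le t-s\le1$ and $|p(s)-q|\le\delta$. Apply this before the first and after the last integer time in $[t_0,t]$, and apply \eqref{CONTR} in between. This gives part 3 with $\gamma=\gamma_1^2$, on a possibly smaller ball, whose radius we take as the $\delta$ of the statement.

{\it The basin.} With $\delta$ as in \eqref{CONTR}, let $\Lambda$ be the set of $p\in\overline{P_q}\cap\overline B_R$ such that $\Theta^k(p)\notin B(q,\delta)$ for all $k\ge0$. It is compact, and $\Theta(\Lambda)\subset\Lambda$. At a point of $\Lambda$, the first alternative in ii) is impossible by Proposition \ref{LOCAL}. Since $G$ is a diffeomorphism,
\[
\vol\Lambda\ge\vol\Psi(G(\Lambda))\ge c\vol G(\Lambda)\ge2\vol\Lambda .
\]
Hence $\vol\Lambda=0$.

The solution map from $t_0$ to an integer time greater than $t_0+1$ sends $P_q$ into $P_q\cap B_R$. By Lemma \ref{MOVES}, the preimage of $\Lambda$ under this map is closed and null. Every solution starting in $P_q$ outside that preimage lies in $B(q,\delta)$ at some integer time, and then converges exponentially. This proves part 4.
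\end{proof}

\subsection{One law for all graphs and all targets}

We finally prove Theorem \ref{UNIV}, using only Section III.
\vspace{5pt}

\begin{proof}
{\it A centralized field.} For any tree on $V$, consider
\begin{equation}\label{LINE}
F=-\nu^K\Delta\cdot(p-q),
\end{equation}
with $\nu$, $K$ and $\Delta$ defined from that tree. By \eqref{ADJ}, Lemma \ref{APPROX} applies with $F_0=0$. The flow moves $p$ along a segment toward $q$. It converges to $q$ unless $\nu\Delta$ vanishes at a point of that segment other than $q$.

The degenerate configurations form an algebraic set of codimension $N-n\ge2$, and $\nu(\cdot,q)$ has finitely many zeros. The rays from $q$ through these points, other than $q$ itself, form a semialgebraic set of codimension at least one. Hence, for every $q$, the flow converges to $q$ from almost every $p$.

{\it Construction of the law.} List the trees on $V$ as $\mathbb T_1,\mathbb T_2,\dots$, each appearing infinitely often. We choose inductively a word $G_j$ on $\mathbb T_j$. On a graph $\mathbb G$, the factors belonging to absent edges are deleted. Let $\Theta_{j-1}^{\mathbb G}$ be the diffeomorphism so obtained from $G_{j-1}\circ\dots\circ G_1$. It depends smoothly on $q$.

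Let $\phi_t$ be the flow of \eqref{LINE} for $\mathbb T_j$, and set
\[
\Sigma_{j,t}^{\mathbb G}(q)=\{p\in\overline B_j:|\phi_t(\Theta_{j-1}^{\mathbb G}(p))-q|\ge2^{-j}\}.
\]
As $t\to\infty$, these sets decrease to a null set. Their volumes are upper semicontinuous in $q\in\overline B_j$, because they are sections of a compact set. There are only finitely many graphs on $V$. By Dini's theorem for upper semicontinuous functions, there is $\tau_j$ such that
\begin{equation}\label{SMALL}
\vol\Sigma_{j,\tau_j}^{\mathbb G}(q)\le2^{-j}\quad\text{for all }\mathbb G\text{ and all }q\in\overline B_j .
\end{equation}
Let $G_j$ be given by Lemma \ref{APPROX}, with $\tau=\tau_j$ and $\epsilon=2^{-j}$, on the compact set of all pairs $(\Theta_{j-1}^{\mathbb G}(p),q)$ with $p,q\in\overline B_j$.

Execute $G_j$ on an interval $[t_{j-1},t_j]$ of length at least one, where $t_0=0$. Use one slot per factor and smooth functions of time, as in Section IV. Each factor has a bounded coefficient, so long enough slots give $|u_e|\le1$. The resulting functions $u_e$ are smooth, and their definition involves only $n$ and $N$.

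{\it Convergence.} Fix a connected graph $\mathbb G$ and a target $q$, and let $j\ge\max(|p(0)|,|q|)$. Then
\begin{equation}\label{DRIFT}
|p(t)-q|\le|p(t_{j-1})-q|+2^{-j},\qquad t_{j-1}\le t\le t_j .
\end{equation}
This follows from part 2 of Lemma \ref{APPROX} if $\mathbb T_j\subset\mathbb G$, and from part 3 otherwise.

If $\mathbb T_j\subset\mathbb G$ and $p(0)\notin\Sigma_{j,\tau_j}^{\mathbb G}(q)$, then also $|p(t_j)-q|\le2\cdot2^{-j}$. Since $\mathbb G$ has a spanning tree, \eqref{SMALL} and the Borel--Cantelli lemma show that, for almost every $p(0)$, this happens for infinitely many $j$. For each such $j$, summing \eqref{DRIFT} gives
\[
\sup_{t\ge t_j}|p(t)-q|\le3\cdot2^{-j}.
\]
Hence $p(t)\to q$.

For the last assertion, fix $j\ge|q|+1$. By continuous dependence, $\sup_{t\le t_j}|p(t)-q|\to0$ as $p(0)\to q$. By \eqref{DRIFT}, the later stages add at most $2^{-j}$. As $j$ can be arbitrarily large, the assertion follows.
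\end{proof}

\section{Conclusion}

In this paper, we have shown that the information pattern of \cite{Chen} suffices to stabilize a target configuration, with its orientation, by reciprocal attraction and repulsion on any connected graph with $N\ge n+2$ agents. For a compact set of nondegenerate targets with distinct adjacent positions, a periodic law contracts the quadratic Lyapunov function near the target and gives exponential convergence from almost every initial configuration. A second law, which is not periodic and comes with no rate, gives almost global convergence for all connected graphs and all targets. We have not analyzed the stochastic law proposed in \cite{Chen}. It also remains open whether one periodic law can serve all nondegenerate targets, and how short its program can be.

\end{document}
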